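\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\Id}{\mathrm{Id}}

\title{Is Guessing Enough to Audit Differential Privacy in One Run?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-run auditing bounds the privacy level of an algorithm from below by guessing which of many randomized elements were used in a single execution. Keinan, Shenfeld, and Ligett characterize when this method is asymptotically tight, and identify interference between elements as its main barrier. Their result does not say whether a better use of the same run can overcome the barrier. We introduce \emph{masked} one-run auditing, which reveals some of the sampled bits, chosen after the run, and asks for guesses about the rest. We characterize its optimal efficacy and prove that it is complete: for every algorithm with a finite privacy level, if any one-run audit whose guarantee holds conditionally on the output is asymptotically tight, then so is masked auditing, with the original binomial confidence bound. For the Euclidean $K$-norm mechanism in growing dimension, masked auditing certifies the true privacy level, while standard and adaptive one-run auditing certify a level that tends to zero, for every choice of elements.
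\end{abstract}

\section{Introduction}

A proof of differential privacy (DP) gives an upper bound on the privacy level of an algorithm. An audit complements it with an empirical lower bound, which can expose an error in the proof or in the code. Since training a model many times is expensive, Steinke, Nasr, and Jagielski~\cite{snj} proposed one-run auditing (ORA). The auditor randomizes many input elements at once, runs the algorithm once, and converts the number of correctly guessed elements into a confidence bound.

Keinan, Shenfeld, and Ligett~\cite{ksl} determine how well this method can do. They give a formula for its optimal efficacy, the expected fraction of correct guesses. They also prove that ORA is asymptotically tight exactly when an unbounded number of elements have nearly worst-case privacy loss, as seen by an observer who knows none of the other elements. This observer's ignorance creates an \emph{interference gap}. They show that telling the guesser all the other elements invalidates the audit. As a partial remedy they propose Adaptive ORA (AORA), which reveals each element after its turn to be guessed.

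This leaves a basic question. When guessing fails, is the evidence absent from the run, or is guessing too weak a way to extract it? An auditor could apply any statistical test to the sampled bits and the output, and there is no obvious reason for a good test to correspond to predictions of individual bits. We show that, as far as asymptotic tightness and conditionally valid tests are concerned, it always does, once the guesser is shown the right side information.

\subsection{Our Contributions}

In Section~\ref{sec:mask} we introduce \emph{masked ORA}. After the run, the auditor hides some sampled bits and reveals all the others. Which bits are hidden may depend on the output and on the sampled bits, subject to one invariance condition. The guesses are scored exactly as in ORA.

In Section~\ref{sec:eff} we strengthen the two main theorems of~\cite{ksl} (Theorems~5.2 and~5.3 there). Theorem~\ref{thm:eff} gives the optimal efficacy of masked ORA; the formula of~\cite{ksl} is the value of the trivial mask. Theorem~\ref{thm:sim} converts any nearly tight, conditionally valid audit into a mask whose efficacy is nearly the maximum that DP allows. Our main result, Theorem~\ref{thm:main}, shows that masked ORA is asymptotically tight whenever any conditionally valid one-run audit is. It characterizes this situation both by a count of privacy losses and by the vertex expansion of the posterior. Thus a condition that described the limits of one method becomes, after masking, a description of the limits of the whole class.

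In Section~\ref{sec:knorm} we show that the improvement can be as large as possible on a standard algorithm. Masked ORA is asymptotically tight for every $K$-norm mechanism in growing dimension, given enough elements. For the Euclidean norm, the bounds of ORA and AORA tend to zero, however many elements they use and however these are chosen.

Our results are information-theoretic. As in~\cite{ksl}, we study pure DP with uniformly sampled bits, and the strategy may depend on the audited algorithm. We do not claim that the masks are efficiently computable. The completeness theorem assumes a finite privacy level, and does not cover audits that are valid only on average over the output.

\subsection{Related Work}

Later analyses of one-run auditing obtain better bounds from given guesses or scores, using $f$-DP~\cite{mmc,xww,xiang} or Gaussian approximations~\cite{agrawal}. Dagr\'eou et al.~\cite{ibis} reduce interference by optimizing the elements. Xiang, Wang, and Wang~\cite{xww} study interference through information theory. The closest work remains~\cite{ksl}. We know of no earlier theorem showing that a guessing game matches arbitrary tests.

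A mask is an instance of the conditioning mechanisms that Basse, Feller, and Toulis~\cite{bft} use for randomization tests under interference, and the reason it preserves validity is theirs. Our contribution is the existence of optimal masks. The proof uses Petridis's form of the Pl\"unnecke inequality~\cite{petridis} and a concavity property of entropy along maximum-entropy walks. The latter is a discrete-time version of displacement convexity on the hypercube~\cite{grst,samson}; maximum-entropy couplings are used for a similar purpose by Yancey~\cite{yancey}, and are related to expansion by Lau and Nair~\cite{launair}. Our expansion argument for $K$-norm mechanisms is a version of the volume argument of Hardt and Talwar~\cite{ht}. Our bound on AORA borrows the method of mixtures and a matrix potential from the analysis of linear bandits~\cite{aps}.

\section{Preliminaries}

The privacy level $\eps(M)$ of a randomized algorithm $M:X^n\to\mathcal O$ is the least $\eps$ such that $\Pr[M(D)\in E]\le e^{\eps}\Pr[M(D')\in E]$ for all events $E$ and all datasets $D,D'$ that differ in one entry~\cite{dmns}. We write $p(x)=e^x/(1+e^x)$.

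A \emph{pair vector} $Z$ specifies two distinct options $x_i,y_i\in X$ for each entry. The auditor draws $S$ uniformly from $Q=\{-1,1\}^n$, uses $y_i$ if $S_i=1$ and $x_i$ otherwise, and runs $M$ to obtain an output $O$. In ORA, a guesser sees $O$ and guesses some of the bits of $S$. If $V$ of its $R$ guesses are correct, the reported bound at confidence $1-\beta$ is
\[
\eps'_\beta(V,R)=\sup\{\alpha\ge0:\Pr[\Bin(R,p(\alpha))\ge V]\le\beta\},
\]
where the supremum of the empty set is $0$. By Hoeffding's inequality, this is $p^{-1}(\max\{1/2,\,V/R+O_\beta(R^{-1/2})\})$. In AORA the guesser handles the indices in an order of its choice, and learns each bit after guessing it or abstaining.

Let $\nu_o$ be the distribution of $S$ given $O=o$.\footnote{For continuous outputs, statements about $\nu_o$ hold almost surely. We assume that single outputs are measurable and that there are at least two. The masks we need can be taken to be optimal solutions of finite linear programs whose coefficients are continuous in $\nu_o$, so they can be chosen measurably.} A distribution $q$ on $Q$ is \emph{$\alpha$-smooth} if $q(s)\le e^\alpha q(s')$ whenever $s,s'$ are at Hamming distance one. By Bayes' law, $\nu_o$ is $\eps(M)$-smooth. For $A\subseteq Q$, let $\Gamma(A)$ be the set of points at distance at most one from $A$. We call $A$ \emph{$\kappa$-expanding} if $|\Gamma(A')|\ge\kappa|A'|$ for every $A'\subseteq A$.

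\section{Problem Setting}\label{sec:setting}

We compare guessing with arbitrary ways of processing the run.

\begin{definition}[Conditionally Valid Audit]
A one-run audit for a pair vector $Z$ is a family of randomized maps $\hat\eps_\beta:Q\times\mathcal O\to[0,\infty]$, for $\beta\in(0,1)$. It is \emph{conditionally valid} if for every algorithm $M':X^n\to\mathcal O$, every event $E\subseteq\mathcal O$, and every $\beta$, running the experiment with $M'$ gives
\[
\Pr[\hat\eps_\beta(S,O)>\eps(M'),\ O\in E]\le\beta\Pr[O\in E].
\]
\end{definition}

This is the guarantee needed when the decision to conduct an audit is made after looking at the trained model. ORA has it. So does AORA, with a correction that holds for all numbers of guesses simultaneously.\footnote{An adaptive guesser can stop guessing when it is ahead. To allow for this, put $u_\beta(r)=\sqrt{\ln(r(r+1)/\beta)/(2r)}$ and report $p^{-1}(\max\{1/2,V/R-u_\beta(R)\})$, or $0$ if $R=0$. This does not change any limit as $R\to\infty$. See Appendix~\ref{app:setting}.}

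For asymptotic statements we fix algorithms $M_n$ on datasets of size $n$ and pair vectors $Z_n$, and put $\eps=\sup_n\eps(M_n)$. The universe and the output space may depend on $n$.

\begin{definition}[Asymptotic Tightness]
A sequence of audits is \emph{asymptotically tight} if $\hat\eps_\beta\to\eps$ in probability for every $\beta\in(0,1)$. A guessing method is asymptotically tight if some sequence of its strategies has this property and has $R\to\infty$ in probability.
\end{definition}

\section{Masking the Interference}\label{sec:mask}

A \emph{subcube} $C\subseteq Q$ fixes the values of some bits. We call the remaining indices \emph{hidden}, and denote their set by $I(C)$.

\begin{definition}[Masked ORA]
A \emph{mask} assigns to each output $o$ and each subcube $C$ a weight $w_o(C)\ge0$, such that
\begin{equation}\label{eq:mask}
\sum_{C\ni s}w_o(C)=1\qquad\text{for every }s\in Q.
\end{equation}
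In masked ORA, the auditor samples $S$ and $O$ as in ORA, and then draws a subcube $C\ni S$ with probability $w_O(C)$. A possibly randomized guesser sees $(O,C)$ and guesses some of the hidden bits. The auditor reports $\eps'_\beta(V,R)$.
\end{definition}

The probability of drawing $C$ is the same at all points of $C$. Hence the choice of $C$ says nothing about the hidden bits:
\begin{equation}\label{eq:post}
\Pr[S=s\mid O=o,\,C]=\nu_o(s\mid C).
\end{equation}

\begin{proposition}[Masked ORA is Valid]\label{prop:valid}
For every mask and guesser, masked ORA is conditionally valid.
\end{proposition}

The trivial mask, $w_o(Q)=1$, gives ORA. For a second example, consider the algorithm that applies $\eps$-randomized response to each of $S_1S_2,S_3S_4,\dots$. Its output is independent of each single bit, so ORA is useless. The mask that reveals the odd-indexed bits turns it into randomized response on the even-indexed ones. More generally, the leaves of a decision tree form a mask. But a mask need not come from any sequential process. For instance, it can hide elements that are chosen by looking at the realized noise, provided that the weights satisfy~\eqref{eq:mask}.

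\section{Efficacy and Asymptotic Tightness of Masked ORA}\label{sec:eff}

We use two privacy losses. The \emph{masked loss} of $i\in I(C)$ and the \emph{full-knowledge loss} of $i\in[n]$ are
\[
\ell_i(o,C)=\ln\frac{\nu_o(S_i=-1\mid C)}{\nu_o(S_i=1\mid C)},\qquad
L_i(o,s)=\ln\frac{\nu_o(s)}{\nu_o(s^{\oplus i})},
\]
where $s^{\oplus i}$ is $s$ with bit $i$ flipped. The distributional privacy loss of~\cite{ksl} is $\ell_i(o,Q)$.

\subsection{Efficacy}

For $k\in[n]$, let $E^{\rm mask}_k$ be the supremum of $\E[(V/R)\mathbf 1_{R\ge k}]$ over masks and guessers, so that a run with fewer than $k$ guesses scores zero. Restricting to the trivial mask gives the optimal efficacy $E^*_k$ of~\cite{ksl}. Let $\Top_k$ denote the mean of the $k$ largest entries of a list, or zero if the list is shorter than $k$.

\begin{theorem}[Optimal Efficacy]\label{thm:eff}
For every $\eps$-DP algorithm with $\eps<\infty$ and every pair vector,
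\[
E^{\rm mask}_k=\E\Big[\max_{w}\sum_C w(C)\,\nu_O(C)\,\Top_k\big(p(|\ell_i(O,C)|)\big)_{i\in I(C)}\Big],
\]
where $w$ ranges over the nonnegative weights satisfying~\eqref{eq:mask}. Moreover,
\[
E^*_k\ \le\ E^{\rm mask}_k\ \le\ \E\Big[\Top_k\big(p(|L_i(O,S)|)\big)_{i\in[n]}\Big]\ \le\ p(\eps).
\]
\end{theorem}

The first two inequalities split the interference gap into a part that masks remove and a part that they do not. The next theorem shows that whenever some audit gets close to the true privacy level, the second part is small, and so is the gap in the last inequality. The error does not depend on $n$ or on the algorithm.

\begin{theorem}[Guessing Matches Any Nearly Tight Audit]\label{thm:sim}
Let $M$ be $\eps$-DP and let $0<\alpha\le\eps<\infty$. Suppose that a conditionally valid audit satisfies $\Pr[\hat\eps_\beta(S,O)>\alpha]\ge1-\gamma$ when run on $M$. For $k\in[n]$, put
\[
\zeta=(2^{k+1}+1+1/\eps)\sqrt{2k\,(\eps-\alpha+2\beta+2\gamma)}.
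\]
Then there are a mask and a guesser, for the same pair vector, such that
\[
\Pr[R=k,\ V=v]\ \ge\ (1-\zeta)\Pr[\Bin(k,p(\eps))=v]\qquad(0\le v\le k).
\]
In particular, $E^{\rm mask}_k\ge(1-\zeta)\,p(\eps)$.
\end{theorem}

The proof, in Appendix~\ref{app:eff}, has four steps. First, the set on which the audit rejects must expand by a factor close to $e^\eps$. Second, expansion gives a way to move $k$ steps from a posterior sample so that the likelihood drops by almost $e^\eps$ at each step, while the endpoint is still nearly a posterior sample. The two ends span a subcube on which $M$ acts like randomized response. The difficulty is that these subcubes may overlap heavily at their other vertices, in which case no mask can use them. The third step removes this overlap by re-coupling the two ends with maximum entropy. The fourth turns the resulting subcubes into weights that satisfy~\eqref{eq:mask} exactly.

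\subsection{Asymptotic Tightness}

\begin{theorem}[Completeness of Masked ORA]\label{thm:main}
Fix algorithms $M_n$ and pair vectors $Z_n$ with $0<\eps<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some sequence of conditionally valid one-run audits is asymptotically tight.
\item[(b)] Masked ORA is asymptotically tight.
\item[(c)] There are masks such that, for every $\alpha<\eps$,
\[
|\{i\in I(C):|\ell_i(O,C)|\ge\alpha\}|\to\infty\quad\text{in probability}.
\]
\item[(d)] For every fixed $k$, $E^{\rm mask}_k\to p(\eps)$.
\item[(e)] For every $\alpha<\eps$, there are $e^\alpha$-expanding sets $A_{n,o}\subseteq Q$ with $\Pr[S\in A_{n,O}]\to1$.
\end{enumerate}
\end{theorem}

Theorem~5.3 of~\cite{ksl} is the equivalence of (b) and (c) with the mask fixed to be trivial. Condition (a) says that, once masks are allowed, the same criterion is necessary for every conditionally valid audit. Condition (e) lets us decide tightness without constructing a mask.

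\begin{corollary}[Masks Subsume Adaptivity]
If $0<\eps<\infty$ and AORA is asymptotically tight, then so is masked ORA, whose guesser receives no feedback.
\end{corollary}

Some interference does remain. Consider $\eps$-randomized response applied to the product of all $n$ bits, the example in~\cite{ksl} that breaks full-knowledge auditing. Every full-knowledge loss has absolute value $\eps$. But $\nu_o$ is within a constant factor of the uniform distribution, so a set of posterior mass $1-o(1)$ contains almost all of $Q$ and cannot expand. By (e), no conditionally valid audit is tight for it.

\section{$K$-Norm Mechanisms: A Case Study of Masking}\label{sec:knorm}

Fix $\eps>0$ and a norm on $\R^d$, and let $X=\{x:\|x\|\le1/2\}$. The \emph{$K$-norm mechanism}~\cite{ht} outputs $\sum_iD_i+N$, where $N$ has density proportional to $e^{-\eps\|z\|}$. Its privacy level is $\eps$. The Euclidean version is the noise used in private empirical risk minimization by output perturbation~\cite{cms}.

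\begin{theorem}[Masked ORA is Tight for $K$-Norm Mechanisms]\label{thm:ktight}
Fix $\eps>0$ and a norm on $\R^d$ for each $d$. There is a function $n_0$ such that, if $d_n\to\infty$ and $n\ge n_0(d_n)$, then masked ORA with suitable pair vectors is asymptotically tight for the $K$-norm mechanisms in dimension $d_n$.
\end{theorem}

Our construction uses a number of elements that is at least exponential in $d$. The next theorem shows that without masks, no number of elements helps. It covers ORA as well, since a guesser may ignore its feedback.

\begin{theorem}[AORA Fails for the Euclidean Mechanism]\label{thm:kfail}
For every $\eps>0$ there is a constant $b_\eps$ with the following property. Run AORA on the Euclidean $K$-norm mechanism in dimension $d$, with any $n$, any pair vector, and any guesser. For every $\beta\in(0,1)$, with probability at least $1-\beta-b_\eps/d$, either $R=0$ or
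\[
\frac VR\le\frac12+3\eps\sqrt{\frac{\ln d}{d}}+u_\beta(R),\qquad\text{where }u_\beta(r)=\sqrt{\frac{\ln(r(r+1)/\beta)}{2r}}.
\]
In particular, if $d\to\infty$ and $R\to\infty$ in probability, then the bounds of ORA and AORA tend to $0$ in probability.
\end{theorem}

In the Euclidean mechanism, an element has a large full-knowledge loss only if it is aligned with the noise. An adaptive guesser learns the noise in a given direction only by using up nearly all the elements that point in that direction, and then it almost never has an aligned element left to guess. A mask is chosen with the noise already known.

\section{Conclusions}

For algorithms with a finite privacy level, guessing bits suffices to reach asymptotic tightness whenever a conditionally valid one-run audit can. What ORA and AORA lack is the freedom to choose the guesser's side information after the run. We leave open whether masks also match the best audit when that audit certifies only a fraction of the privacy level, what happens when the level is infinite, and which algorithms admit good masks that can be sampled efficiently.

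\appendix

\section{Problem Setting}\label{app:setting}

\begin{lemma}[Condition for Conditional Validity]\label{lem:cond}
An audit is conditionally valid if and only if, for every output $o$, every $\alpha>0$, every $\alpha$-smooth $q$, and every $\beta$,
\[
\Pr_{S\sim q}[\hat\eps_\beta(S,o)>\alpha]\le\beta.
\]
\end{lemma}
\begin{proof}
The condition is sufficient because the posteriors of $M'$ are $\eps(M')$-smooth. (If $\eps(M')=0$, let $\alpha\downarrow0$. If it is infinite, there is nothing to prove.)

Conversely, define $M'$ as follows. It decodes its dataset to $s\in Q$ by setting $s_i=1$ exactly when $D_i=y_i$. It outputs $o$ with probability $(1-e^{-\alpha})q(s)$, and a fixed other output otherwise. The probability of the other output lies in $[e^{-\alpha},1]$, so $\eps(M')\le\alpha$. The output $o$ has positive probability and posterior $q$. Apply the definition with $E=\{o\}$.
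\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Fix $o$ and draw $S$ from an $\alpha$-smooth $q$. Given $C$ and the guesser's coins, the guesses are fixed, and $S$ has law $q(\cdot\mid C)$ by the argument for~\eqref{eq:post}. Under this law, a hidden bit takes either value with probability at most $p(\alpha)$, conditionally on any values of the other bits. Exposing the guessed bits one at a time shows, as in~\cite{snj}, that $V$ is stochastically dominated by $\Bin(R,p(\alpha))$. The event $\eps'_\beta(V,R)>\alpha$ requires the binomial tail at $V$ to be at most $\beta$, so it has probability at most $\beta$. Apply Lemma~\ref{lem:cond}.
\end{proof}

For AORA, the Azuma--Hoeffding inequality and a union bound over $r$ give the following, with probability at least $1-\beta$:
\begin{equation}\label{eq:azuma}
V\le \sum_{j=1}^{R}\Pr[\text{guess $j$ is correct}\mid\text{the past}]+R\,u_\beta(R)\qquad\text{if }R\ge1.
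\end{equation}
Indeed, the deviation after $r$ guesses exceeds $r\,u_\beta(r)$ with probability at most $\beta/(r(r+1))$. Under an $\alpha$-smooth law each summand is at most $p(\alpha)$. So Lemma~\ref{lem:cond} shows that the bound given for AORA in Section~\ref{sec:setting} is conditionally valid.

\section{Efficacy and Asymptotic Tightness of Masked ORA}\label{app:eff}

We identify $Q$ with the group $\mathbb F_2^n$ and write $B=\{0,e_1,\dots,e_n\}$, so that $\Gamma(A)=A+B$. Entropy $H$ and relative entropy $\mathrm{KL}$ are in nats.

\subsection{Optimal Efficacy}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Given $O=o$, the subcube $C$ is drawn with probability $w_o(C)\nu_o(C)$. By~\eqref{eq:post}, the best guess for a hidden bit is then correct with probability $p(|\ell_i(o,C)|)$. Among sets of at least $k$ guesses, the $k$ best have the highest mean. Optimizing the mask separately for each output gives the formula, and the trivial mask gives the first inequality.

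Given $O$, $C$, and all bits except a hidden bit $i$, the likelier value of $S_i$ has probability $p(|L_i(O,S)|)$. Hence $p(|\ell_i(O,C)|)\le\E[p(|L_i(O,S)|)\mid O,C]$. Averaging over the $k$ chosen indices gives the second inequality. The third holds since $|L_i|\le\eps$.
\end{proof}

\subsection{From Audits to Expansion}

We use the following result of Petridis~\cite{petridis}. Let $A,B$ be nonempty finite subsets of an abelian group, and let $\kappa=|A+B|/|A|$. If $|A'+B|\ge\kappa|A'|$ for all $A'\subseteq A$, then $|A+B+F|\le\kappa|A+F|$ for every finite $F$. By induction, the $j$-fold sums satisfy $|A+jB|\le\kappa^j|A|$.

\begin{lemma}[Rejection Sets Expand]\label{lem:expand}
Suppose a conditionally valid audit has $\Pr[\hat\eps_\beta(S,O)>\alpha]\ge1-\gamma$, where $\alpha>0$. Then there are $(1-2\beta)e^\alpha$-expanding sets $A_o$ with $\Pr[S\in A_O]\ge1-2\gamma$.
\end{lemma}
\begin{proof}
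Let $A_o$ be the set of $s$ for which $\hat\eps_\beta(s,o)>\alpha$ with probability at least $1/2$ over the audit's coins. Then $\Pr[S\notin A_O]\le2\gamma$. By Lemma~\ref{lem:cond}, $q(A_o)\le2\beta$ for every $\alpha$-smooth $q$.

Assume that $A_o$ is nonempty. Choose a nonempty $A\subseteq A_o$ that minimizes $\kappa=|A+B|/|A|$. We may assume that $\kappa<e^\alpha$. The distribution $q(s)\propto e^{-\alpha\,\dist(s,A)}$ is $\alpha$-smooth, and its normalizing constant is
\[
(1-e^{-\alpha})\sum_{j\ge0}e^{-\alpha j}|A+jB|\le\frac{|A|}{1-\kappa e^{-\alpha}}.
\]
Therefore $2\beta\ge q(A)\ge1-\kappa e^{-\alpha}$, as required.
\end{proof}

\subsection{From Expansion to Masks}

In this subsection $0<\eps<\infty$, the distribution $\nu$ is $\eps$-smooth, and $f=\ln\nu$. Thus $f$ is $\eps$-Lipschitz in the Hamming distance.

\begin{lemma}[A Nearly Stationary Descent]\label{lem:descent}
Let $A$ be $(1-\theta)e^\eps$-expanding, where $0\le\theta\le1$. Put $\eta=\theta+\nu(Q\setminus A)$ and $\delta=2k\eta$, and assume $\delta\le1$. There are random points $Y,Y'$ at distance at most $k$, each with law pointwise at most $e^\delta\nu$, such that $\E[f(Y)-f(Y')]\ge\eps k-\delta$.
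\end{lemma}
\begin{proof}
Every $A'\subseteq A$ satisfies $(1-\theta)|A'|\le e^{-\eps}|\Gamma(A')|$. By the max-flow min-cut theorem, there is a nonnegative matrix $P(x,y)$, supported on pairs at distance at most one, whose row sums are $1-\theta$ on $A$ and $0$ elsewhere, and whose column sums are at most $e^{-\eps}$. Smoothness gives
\[
(\nu P)(y)=\sum_x\nu(x)P(x,y)\le e^\eps\nu(y)\sum_xP(x,y)\le\nu(y).
\]
So $\nu P^j\le\nu$ for all $j$. Applying $P$ to a measure bounded by $\nu$ loses mass at most $1-(1-\theta)\nu(A)\le\eta$. Hence the total mass $m$ of $\nu P^k$ is at least $1-k\eta\ge e^{-\delta}$.

Give $(Y,Y')$ the law $\nu(x)P^k(x,y)/m$. Both marginals are at most $\nu/m$. The column sums of $P^k$ are at most $e^{-\eps k}$, so
\[
\E\frac{\nu(Y')}{\nu(Y)}=\frac1m\sum_{x,y}P^k(x,y)\nu(y)\le e^{\delta-\eps k}.
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}[Maximum-Entropy Walks]\label{lem:bridge}
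Let $Y,Y'$ be random points of $Q$ at distance at most $k$. There is a random walk $Y_0,\dots,Y_k$ with steps $\xi_j=Y_j-Y_{j-1}\in B$ such that:
\begin{enumerate}
\item $Y_0$ has the law of $Y$, and $Y_k$ has the law of $Y'$;
\item the steps are exchangeable given $Y_0$;
\item $j\mapsto H(Y_j)$ is concave.
\end{enumerate}
\end{lemma}
\begin{proof}
The laws of walks with steps in $B$ that satisfy (1) form a nonempty compact convex set. Take its unique element of maximum entropy. Permuting the steps preserves both endpoints and the entropy, so uniqueness gives (2). The Markov chain with the same laws of consecutive pairs is also feasible, and its entropy $H(Y_0)+\sum_jH(Y_j\mid Y_{j-1})$ is at least that of the walk. So the walk is Markov, again by uniqueness.

Put $a_j=H(\xi_j\mid Y_{j-1})$ and $b_j=H(\xi_j\mid Y_j)$. Expanding $H(Y_{j-1},Y_j)$ in two ways gives $H(Y_j)-H(Y_{j-1})=a_j-b_j$. The Markov property and exchangeability give
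\begin{align*}
a_{j+1}&=H(\xi_{j+1}\mid Y_0,\xi_1,\dots,\xi_j)\le H(\xi_{j+1}\mid Y_0,\xi_1,\dots,\xi_{j-1})=a_j,\\
b_j&=H(\xi_j\mid Y_k,\xi_{j+1},\dots,\xi_k)\le H(\xi_j\mid Y_k,\xi_{j+2},\dots,\xi_k)=b_{j+1}.
\end{align*}
Thus $a_j-b_j$ is nonincreasing.
\end{proof}

For a $k$-dimensional subcube $C$ and a vertex $t\in C$, let
\[
\mu_{C,t}(s)=p(\eps)^k e^{-\eps\,\dist(s,t)}\quad\text{for }s\in C,
\]
and let $\mu_{C,t}(s)=0$ elsewhere. Under this distribution, the hidden bits agree with $t$ independently, each with probability $p(\eps)$.

\begin{lemma}[Packing Subcubes]\label{lem:pack}
Suppose $Y,Y'$ satisfy the conclusion of Lemma~\ref{lem:descent}. There are nonnegative numbers $w(C,t)$ and $m(C,t)$, indexed by $k$-dimensional subcubes and their vertices, such that
\begin{gather}
\sum_{(C,t):\,s\in C}w(C,t)\le1\quad\text{for all }s\in Q,\label{eq:load}\\
w(C,t)\,\nu(s)\ge m(C,t)\,\mu_{C,t}(s)\quad\text{for all }s\in C,\label{eq:rr}\\
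\sum_{(C,t)}m(C,t)\ge1-(1+1/\eps)\delta-2^{k+1}\sqrt\delta.\label{eq:mass}
\end{gather}
\end{lemma}
\begin{proof}
Take the walk of Lemma~\ref{lem:bridge}. The quantity $\E[f(Y_0)-f(Y_k)]$ depends only on the two marginals, so it is still at least $\eps k-\delta$.

\emph{Every point of the walk has law close to $\nu$.} Put $F_j=-\E f(Y_j)$. Then $F_j\le F_0+\eps j$ and $F_k\ge F_0+\eps k-\delta$, which imply
\[
F_j\le(1-j/k)F_0+(j/k)F_k+\delta.
\]
We have $\mathrm{KL}(Y_j\|\nu)=F_j-H(Y_j)$, and this is at most $\delta$ for $j=0$ and $j=k$. Concavity of the entropy therefore gives $\mathrm{KL}(Y_j\|\nu)\le2\delta$ for all $j$. By Pinsker's inequality, the law of each $Y_j$ is within $\sqrt\delta$ of $\nu$ in total variation. The same then holds for the law $\sigma$ of $Y_J$, where $J\sim\Bin(k,1-p(\eps))$ is independent of the walk.

\emph{The subcubes.} Let $\Delta=\eps k-f(Y_0)+f(Y_k)$. Then $\Delta\ge0$ and $\E\Delta\le\delta$. Let $\mathcal G$ be the event $\Delta<\eps$, which fails with probability at most $\delta/\eps$. On $\mathcal G$ the endpoints are at distance exactly $k$. They span a $k$-dimensional subcube $C$, and we set $t=Y_0$. Let $\pi(C,t)$ be the probability that $\mathcal G$ holds and gives $(C,t)$. This pair determines both endpoints, and hence $\Delta$. We set $w=m=0$ on pairs with $\pi=0$.

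Given $(C,t)$, exchangeability says that the hidden bits are flipped in a uniformly random order. So $Y_j$ is uniform among the points of $C$ at distance $j$ from $t$, and $Y_J$ has law $\mu_{C,t}$. Consequently
\begin{equation}\label{eq:sigma}
\sum_{(C,t)}\pi(C,t)\,\mu_{C,t}(s)\le\sigma(s).
\end{equation}
If $s\in C$ is at distance $j$ from $t$, the Lipschitz bounds from the two endpoints give $f(t)-\eps j\le f(s)\le f(t)-\eps j+\Delta$. Thus $\mu_{C,t}/\nu$ varies by a factor of at most $e^\Delta$ on $C$.

\emph{The weights.} Let $g=\nu/\max\{\nu,\sigma\}$, and define
\[
w(C,t)=\pi(C,t)\min_{x\in C}\frac{\mu_{C,t}(x)}{\max\{\nu(x),\sigma(x)\}},\qquad
m(C,t)=\pi(C,t)\,e^{-\Delta}\min_{x\in C}g(x).
\]
Bounding the first minimum by its value at $x=s$ and using~\eqref{eq:sigma} proves~\eqref{eq:load}. The bound on the variation of $\mu_{C,t}/\nu$ proves~\eqref{eq:rr}.

For~\eqref{eq:mass}, note that $0\le1-g\le1$ and $\sum_x\nu(x)(1-g(x))\le\sum_x(\sigma(x)-\nu(x))_+\le\sqrt\delta$. Hence $\E[1-g(Y_j)]\le2\sqrt\delta$ for every $j$, and
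\[
\E\Big[\mathbf 1_{\mathcal G}\sum_{x\in C}(1-g(x))\Big]=\sum_{j=0}^k\binom kj\E\big[\mathbf 1_{\mathcal G}(1-g(Y_j))\big]\le2^{k+1}\sqrt\delta.
\]
Finally,
\[
1-\sum_{(C,t)}m(C,t)\le\Pr[\mathcal G^c]+\E\Delta+\E\Big[\mathbf 1_{\mathcal G}\sum_{x\in C}(1-g(x))\Big].\qedhere
\]
\end{proof}

\begin{proposition}[Expansion Gives a Mask]\label{prop:mask}
Let $M$ be $\eps$-DP. Suppose the sets $A_o$ are $(1-\theta)e^\eps$-expanding, where $\theta\ge0$, and $\Pr[S\notin A_O]\le\gamma$. Then the conclusion of Theorem~\ref{thm:sim} holds with $\zeta=(2^{k+1}+1+1/\eps)\sqrt{2k(\theta+\gamma)}$.
\end{proposition}
\begin{proof}
Put $\delta_o=2k(\theta+\nu_o(Q\setminus A_o))$. If $\delta_o\le1$, apply Lemmas~\ref{lem:descent} and~\ref{lem:pack} to $\nu_o$. Otherwise take $w=m=0$. In both cases, $\sum m(C,t)\ge1-(2^{k+1}+1+1/\eps)\sqrt{\delta_o}$.

Let $w_o(C)=\sum_tw(C,t)$ for $k$-dimensional subcubes, and give each singleton $\{s\}$ the slack in~\eqref{eq:load}. This is a mask. On a $k$-dimensional subcube, the guesser draws $t$ with probability $w(C,t)/w_o(C)$ and guesses that the hidden bits agree with $t$. Given $O=o$, the triple $(C,t,s)$ then has probability $w(C,t)\nu_o(s)$. By~\eqref{eq:rr},
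\[
\Pr[R=k,\ V=v\mid O=o]\ge\Big(\sum_{(C,t)}m(C,t)\Big)\Pr[\Bin(k,p(\eps))=v].
\]
Average over $o$, using $\E\sqrt{\delta_O}\le\sqrt{2k(\theta+\gamma)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We may assume that $2\beta<1$, since otherwise $\zeta>1$. Then $(1-2\beta)e^\alpha\ge(1-2\beta-(\eps-\alpha))e^\eps$. Combine Lemma~\ref{lem:expand} with Proposition~\ref{prop:mask}.
\end{proof}

\subsection{Asymptotic Tightness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a) implies (e).} Given $\alpha<\eps$, choose $\alpha'\in(0,\eps)$ and $\beta>0$ with $(1-2\beta)e^{\alpha'}\ge e^\alpha$. Tightness gives $\Pr[\hat\eps_\beta>\alpha']\to1$. Apply Lemma~\ref{lem:expand}.

\emph{(e) implies (d).} Apply Proposition~\ref{prop:mask} with $\theta=1-e^{\alpha-\eps}$. Let $n\to\infty$ and then $\alpha\uparrow\eps$. The matching upper bound is in Theorem~\ref{thm:eff}.

\emph{(d) implies (c).} Fix $k$ and use optimal masks. The $\Top_k$ expression in Theorem~\ref{thm:eff} is a mean of terms bounded by $p(\eps)$, and its expectation tends to $p(\eps)$. So all $k$ of its terms tend to $p(\eps)$ in probability. Hence there are $n_1<n_2<\cdots$ such that, for $n\ge n_k$, some mask hides at least $k$ indices with $|\ell_i|\ge\eps-1/k$, with probability at least $1-1/k$. Use this mask for $n_k\le n<n_{k+1}$.

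\emph{(c) implies (b).} By diagonalization, there are $k_n\to\infty$ and $\alpha_n\to\eps$ such that, with probability tending to one, at least $k_n$ hidden indices have $|\ell_i|\ge\alpha_n$. On that event, guess the likelier values of $k_n$ of them. Given $(O,C)$, the count $V$ has mean at least $k_np(\alpha_n)$. By the proof of Proposition~\ref{prop:valid}, it can be coupled to $V'\sim\Bin(k_n,p(\eps))$ with $V\le V'$. Then $\E[V'-V]/k_n\le p(\eps)-p(\alpha_n)\to0$. Thus $V/R\to p(\eps)$, and the bounds tend to $\eps$.

\emph{(b) implies (a).} This is Proposition~\ref{prop:valid}.
\end{proof}

\section{$K$-Norm Mechanisms: Case Study}

\subsection{Tightness of Masked ORA}

\begin{proof}[Proof of Theorem~\ref{thm:ktight}]
We verify condition (e). Take $d$ large and put
\[
\eta=d^{-1/4},\qquad\rho=(1+\eta)d/\eps,\qquad\lambda=1+(1-\eta)/\rho\le2.
\]
Let $\Lambda$ be a cubic lattice so fine that every point of its centered fundamental cell $U$ has norm at most $\eta/3$. Call each nonzero $v\in\Lambda$ with $\|v\|\le1$ a \emph{type}. Divide the $n$ indices as evenly as possible among the types, and give an index of type $v$ the pair $(-v/2,v/2)$.

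Let $z_o(s)$ be $o$ minus the sum of the dataset selected by $s$. For fixed $o$, all these points lie in one coset of $\Lambda$. Let $n_v^\pm(s)$ count the bits of type $v$ that equal $\pm1$, and define
\[
A_o=\{s:\ \|z_o(s)\|\le\rho,\ \text{ and }\ n_v^-(s)+1\le(1+\eta)\,n_v^+(s)\text{ for all types }v\}.
\]
The variable $\|z_O(S)\|=\|N\|$ has a Gamma distribution with mean $d/\eps$ and variance $d/\eps^2$. So it exceeds $\rho$ with probability at most $d^{-1/2}$. By the law of large numbers, there is $n_0(d)$ such that for $n\ge n_0(d)$ the other conditions fail with probability at most $\eta$. Thus $\Pr[S\in A_O]\to1$.

For a point $z$ of the coset with $\|z\|\le\rho$, draw $u$ uniformly from $U$, and let $z'$ be the point of the coset with $\lambda(z+u)\in z'+U$. Denote the transition probability by $P(z,z')$. We have
\[
\|z'-z\|\le(\lambda-1)\rho+(\lambda+1)\eta/3\le1,
\]
so $z'-z$ is a type or zero. Since the cells $z+U$ are disjoint,
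\[
\sum_zP(z,z')\le\frac{\mathrm{vol}(\lambda^{-1}(z'+U))}{\mathrm{vol}(U)}=\lambda^{-d}.
\]

Lift this move to $s\in A_o$, with $z=z_o(s)$. If $z'=z$, stay at $s$. Otherwise flip a uniformly random bit of type $v=z'-z$ that equals $1$. The new point $s'$ has $z_o(s')=z'$. A given $s'$ has at most $n_v^-(s')=n_v^-(s)+1$ predecessors $s$ through type $v$, and each moves to it with probability $P(z'-v,z')/n_v^+(s)$. So every column sum of the lifted kernel is at most $(1+\eta)\lambda^{-d}$. Summing the kernel over the rows in $A'\subseteq A_o$ gives $|A'|\le(1+\eta)\lambda^{-d}|\Gamma(A')|$. Since $\lambda^d/(1+\eta)\to e^\eps$, condition (e) holds.
\end{proof}

\subsection{Failure of Adaptive ORA}

All norms here are Euclidean. We assume that $d\ge12$ is large in terms of $\eps$; smaller $d$ is covered by the constant $b_\eps$.

The noise can be written as $N=\sigma G$, where $G$ is a standard Gaussian vector and $\eps^2\sigma^2\sim\chi^2_{d+1}$ is independent of $G$. This follows from the identity
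\[
\int_0^\infty t^{-1/2}\exp\Big(-\frac{\|z\|^2}{2t}-\frac{\eps^2t}{2}\Big)dt=\frac{\sqrt{2\pi}}{\eps}\,e^{-\eps\|z\|}.
\]
By Chebyshev's inequality, $\sigma\ge\sqrt d/(2\eps)$ except with probability $O(1/d)$. Condition on such a $\sigma$ and on the guesser's coins. After centering and dividing by $\sigma$, the output is
\[
Y=G+\sum_iS_ia_i,\qquad a_i=\frac{y_i-x_i}{2\sigma},\qquad\|a_i\|\le\rho:=\frac{\eps}{\sqrt d}\le1.
\]

Let $i_1,\dots,i_n$ be the order in which the guesser handles the indices. Let $\mathcal F_t$ be generated by $Y$ and the first $t$ revealed bits, so $i_{t+1}$ is $\mathcal F_t$-measurable. Define
\[
Y_t=Y-\sum_{j\le t}S_{i_j}a_{i_j},\qquad
A_t=\Big(\Id+\sum_{j>t}a_{i_j}a_{i_j}^\top\Big)^{-1},\qquad
\tau_t=a_{i_t}^\top A_ta_{i_t}\le1.
\]
The matrix $A_t$ depends only on the set of unrevealed indices. So $A_t$ and $\tau_t$ are $\mathcal F_{t-1}$-measurable. Let $\varphi_t$ be the centered Gaussian density with covariance $A_t^{-1}$.

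Let $\mathbf Q$ denote integration against the measure under which $Y$ is Lebesgue and $S$ is uniform and independent of $Y$. Since $Y_n=G$, the true law has density $\varphi_n(Y_n)$ with respect to $\mathbf Q$. We first show that the discrete interference is dominated by Gaussian interference, up to a constant that does not depend on $n$.

\begin{lemma}[Gaussian Domination]\label{lem:dom}
We always have $\sum_t\tau_t^2\le2\eps^2$. For each $h\in\R^d$, the process
\[
W_t(h)=\exp\Big(-4\sum_{j\le t}\tau_j^2\Big)\varphi_t(Y_t-h)
\]
is a nonnegative supermartingale under $\mathbf Q$ for every fixed $Y$, and $\mathbf Q[W_0(h)]=1$.
\end{lemma}
\begin{proof}
Write $a=a_{i_t}$ and $\tau=\tau_t$. The Sherman--Morrison formula gives $A_{t-1}=A_t-A_taa^\top A_t/(1+\tau)$. Since $\tau\le\rho\|A_ta\|$, we get
\[
\operatorname{tr}A_t-\operatorname{tr}A_{t-1}=\frac{\|A_ta\|^2}{1+\tau}\ge\frac{\tau^2}{2\rho^2}.
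\]
Summing over $t$ gives $\sum_t\tau_t^2\le2\rho^2d=2\eps^2$.

For $y\in\R^d$ and $b=a^\top A_ty$, the same formula gives
\[
\frac{\varphi_t(y+a)+\varphi_t(y-a)}{2\varphi_{t-1}(y)}
=\sqrt{1+\tau}\,e^{-\tau/2}\exp\Big(\ln\cosh b-\frac{b^2}{2(1+\tau)}\Big).
\]
The factor $\sqrt{1+\tau}\,e^{-\tau/2}$ is at most one. The last exponent is even in $b$, vanishes at $0$, and attains its maximum. A positive maximizer satisfies $b\coth b=1+\tau$, so $b\le2$. The partial fraction expansion of $\coth$ gives
\[
b\coth b\ge1+\frac{2b^2}{b^2+\pi^2}\ge1+\frac{b^2}7,
\]
so $b^2\le7\tau$. As $\ln\cosh b\le b^2/2$, the exponent is at most $\tau b^2/2\le4\tau^2$. This is the supermartingale property. Finally, $W_0(h)$ is a probability density in $Y$.
\end{proof}

\begin{lemma}[No Aligned Element Can Be Found]\label{lem:align}
Let $T$ be a stopping time with values in $\{0,\dots,n-1,\infty\}$. If $|\lambda|\le d$ and $|\lambda|\rho\le\sqrt d$, then
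\[
\E\big[e^{\lambda\langle a_{i_{T+1}},G\rangle};\,T<\infty\big]\le6\,(1+2\eps^2d^{10})\,e^{8\eps^2+\lambda^2\rho^2/2}.
\]
\end{lemma}
\begin{proof}
Put $h_i=\lambda a_i$, so $\|h_i\|^2\le\lambda^2\rho^2\le d$. We have $\varphi_n(y)e^{\langle h,y\rangle}=e^{\|h\|^2/2}\varphi_n(y-h)$ and $\varphi_n(Y_n-h)\le e^{8\eps^2}W_n(h)$. Since $i_{T+1}$ is known at time $T$, optional stopping bounds the expectation in the lemma by
\[
e^{8\eps^2+\lambda^2\rho^2/2}\,\mathbf Q\big[W_T(h_{i_{T+1}});\,T<\infty\big].
\]
It remains to bound the last factor.

\emph{One supermartingale covers all poorly observed directions.} Let
\[
\overline W_t=W_t(0)+\E_{h\sim\mathcal N(0,d^4\Id)}W_t(h).
\]
At every stopping time its $\mathbf Q$-integral is at most $2$. We claim that
\begin{equation}\label{eq:cover}
W_t(h)\le3\overline W_t\qquad\text{whenever }h^\top A_th\le2d^{-3}\text{ and }\|h\|^2\le d.
\end{equation}
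Put $\theta=A_tY_t$, $B_t=A_t+d^{-4}\Id$, and $z=(\theta^\top B_t^{-1}\theta)^{1/2}$. Then $W_t(h)/W_t(0)=\exp(\langle h,\theta\rangle-h^\top A_th/2)$. A Gaussian integral, together with $A_t\preceq\Id$, gives
\[
\overline W_t/W_t(0)=1+\det(\Id+d^4A_t)^{-1/2}e^{z^2/2}\ge1+e^{z^2/2-d^2}.
\]
For $h$ as in~\eqref{eq:cover}, $h^\top B_th\le3d^{-3}\le1/(4d^2)$. By Cauchy--Schwarz, $W_t(h)/W_t(0)\le e^{z/(2d)}$. If $z\le2d$, this is at most $e$. If $z>2d$, then $z/(2d)\le z^2/4\le z^2/2-d^2$. This proves~\eqref{eq:cover}.

\emph{Few elements ever leave those directions.} Call $i$ \emph{exposed} at time $t$ if it is still unrevealed and $h_i^\top A_th_i>d^{-3}$. The matrices $A_t$ increase with $t$. So if $i_s$ is ever exposed, then $\tau_s>d^{-3}/\lambda^2\ge d^{-5}$. By Lemma~\ref{lem:dom}, at most $2\eps^2d^{10}$ indices are ever exposed.

List them as $v_1,v_2,\dots$ in order of their first exposure times $T_1\le T_2\le\cdots$, breaking ties by index. Each $T_j$ is a stopping time, and $v_j$ is known at time $T_j$. We claim that
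\[
\mathbf Q[W_T(h_{v_j});\,T_j\le T<\infty]\le\mathbf Q[W_{T_j}(h_{v_j});\,T_j<\infty]\le6.
\]
The first inequality is optional stopping. For the second, the indices exposed at time $0$ form a deterministic set, and for these the integral equals $1$. For the others, $A_t\preceq2A_{t-1}$, because $A_{t-1}^{-1}=A_t^{-1}+a_{i_t}a_{i_t}^\top\preceq2A_t^{-1}$. So~\eqref{eq:cover} applies to $h_{v_j}$ at time $T_j$.

At time $T$, either $i_{T+1}$ is not exposed and~\eqref{eq:cover} applies to it, or it is some $v_j$ with $T_j\le T$. Adding these contributions gives at most $6(1+2\eps^2d^{10})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kfail}]
Let $m_t=\E[S_{i_{t+1}}\mid\mathcal F_t]$. For every $i$,
\[
\E[S_i\mid Y,(S_j)_{j\ne i}]=\tanh\big(\langle a_i,G\rangle+S_i\|a_i\|^2\big).
\]
On the event $i_{t+1}=i$, the information in $\mathcal F_t$ is a function of $Y$ and the other bits, and so is this event itself. Therefore
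\[
|m_t|\le\E\big[\,|\langle a_{i_{t+1}},G\rangle|\ \big|\ \mathcal F_t\big]+\rho^2.
\]
Put $\eta=5\rho\sqrt{\ln d}$ and $\lambda=\eta/\rho^2$. For large $d$, both $\pm\lambda$ satisfy the hypotheses of Lemma~\ref{lem:align}. Let $T$ be the first time at which $|m_t|>\eta+\rho^2$. By the conditional Jensen inequality and that lemma,
\begin{align*}
\Pr[T<\infty]&\le e^{-\lambda\eta}\,\E\big[e^{\lambda|\langle a_{i_{T+1}},G\rangle|};\,T<\infty\big]\\
&\le12(1+2\eps^2d^{10})\,e^{8\eps^2}\,d^{-25/2}=O_\eps(1/d).
\end{align*}
When $T=\infty$, every guess has conditional success probability at most
\[
\frac12+\frac{\eta+\rho^2}{2}\le\frac12+3\eps\sqrt{\frac{\ln d}{d}}.
\]
Apply~\eqref{eq:azuma} with the filtration $(\mathcal F_t)$, and remove the conditioning on $\sigma$ and on the guesser's coins.
\end{proof}

\end{document}
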